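# A Short Proof of the Probability Guarantee of AdaLSH

Claude

*Autonomous unpublished manuscript*

**SUMMARY** AdaLSH, due to Lu and Kudo, is a hashing method for $c$-approximate maximum inner product search. Their main theorem concerns a fixed dataset and query with nonnegative maximum inner product. It states that, with $m>2\log(1/\delta)$ Gaussian hash functions, AdaLSH succeeds with probability at least $1-\delta$ for every $0<c\le 1$. We prove this theorem, for the same algorithm and parameters, in two short steps. One inequality shows that a wrong answer forces a majority of $m$ independent events, and counting subsets bounds the probability of such a majority. No concentration inequality is quoted, and no case distinction on the search window is made. The argument also covers the modified algorithm for negative inner products and its recall guarantee.

**key words:** *maximum inner product search, locality sensitive hashing, collision counting, probability guarantee*

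## 1. Introduction and Related Work

Given a dataset $D\subset\mathbb R^d$ and a query $q$, maximum inner product search asks for an object $o^*\in D$ that maximizes $\langle o,q\rangle$. In the $c$-approximate version ($c$-AMIP), any object attaining $c$ times the maximum is accepted. Lu and Kudo [1] proposed AdaLSH for this problem. It sorts the objects into rings by norm, projects their directions onto random lines, and widens a window around the query until a termination condition holds. Theorem 1 of [1] guarantees success with probability at least $1-\delta$, even for exact search ($c=1$).

The earlier work relevant to the proof falls into two groups.

(1) *Analyses of adaptive termination.* SRS [2], Dynamic Continuous Indexing [3], PUFFINN [4] and ProMIPS [5] also decide when to stop from the best candidates seen so far. The closest arguments are Lemma 3 of [4] and Theorem 2 of [5]. The former compares the adaptive stopping point with one determined by the true answer. The latter inserts the inequality expressing failure into the termination condition. We use both ideas. These results concern other algorithms, and the only earlier proof for AdaLSH that we know is that of Lu and Kudo. From it we keep the restriction to the ring containing $o^*$ and the comparison of cosines.

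(2) *Bounds for majorities.* Lu and Kudo apply Hoeffding's inequality [6]. For a majority vote there is a classical alternative: multiply the number of outcomes by the largest probability of a bad outcome. This is a textbook way to amplify randomized algorithms [7, Lemma 10.5], and the resulting bound is known to be at least as good as Hoeffding's [8, Appendix D].

Thus neither the theorem nor the individual devices are new. Our contribution is a proof with the following two features.

1. It is short and self-contained. Its probabilistic input is only that the projections are independent and Gaussian.
2. It bounds a single event, defined without reference to the run of the algorithm. Hence the dependence of the windows on the hash functions needs no separate treatment.

Table 1 compares the two proofs, and Sect. 4 gives details.

**Table 1** Ingredients of the two proofs

| | Lu and Kudo [1] | This paper |
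|---|---|---|
| Tail estimate | Hoeffding's inequality, quoted | Counting subsets, proved in place |
| Collision probability | Function of distance and window | One value |
| Window analysis | Monotonicity of an auxiliary function | One displayed inequality |
| Case split on the final window | Yes | No |
| Negative values, $k$ answers | Stated without full proof | Proved |

## 2. Preliminaries

### 2.1 Notations and Problem Setting

The dataset $D$ is a finite set of nonzero vectors in $\mathbb R^d$, and the query $q$ is nonzero. Both are fixed before the hash functions are drawn. Write $\tilde o=o/\|o\|$ and $I(o)=\langle o,\tilde q\rangle$. Expanding the square gives

$$\|\tilde o-\tilde q\|^2=2-2I(o)/\|o\|.$$

Fix a maximizer $o^*$ of $I$ and put $I^*=I(o^*)$. For $0<c\le1$, an object $o$ is a *$c$-AMIP object* if $I(o)\ge cI^*$. As in [1], the basic problem has $I^*\ge0$. Negative values are handled by a modified algorithm (Sect. 3.2).

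Given an error rate $0<\delta<1$ and a number $m$ of hash functions, let

$$p_0=\frac12+\sqrt{\frac{\log(1/\delta)}{2m}},$$

where the logarithm is natural. We make the standing assumption of [1] that $p_0<1$, that is, $m>2\log(1/\delta)$. Define $z>0$ by $P(|Z|\le z)=p_0$ for $Z\sim N(0,1)$.

### 2.2 Brief Review of AdaLSH

In the indexing phase, $D$ is split into nonempty rings $S_1,\dots,S_n$ in decreasing order of norm. Let $\ell_i$ and $u_i$ be the smallest and largest norms in $S_i$. Each ring is indexed with independent vectors $a_1,\dots,a_m\sim N(0,I_d)$, which different rings may share. An object $o$ *passes at window $w$* if

$$|\langle a_j,\tilde o-\tilde q\rangle|\le w\quad\text{for at least } m/2 \text{ indices } j.$$

In the query phase, to *evaluate* $o$ means to compute $I(o)$. The algorithm keeps the best evaluated object $\hat o$ and its value $\hat I$, which never decreases. At the start, an object of largest norm is evaluated, and every ring is open with window $w_i=0$.

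A *step* on an open ring $S_i$ increases $w_i$ by a fixed amount $\Delta w_i>0$ and evaluates the objects of $S_i$ that pass at $w_i$. Rings are closed in two ways, which we label as in [1].

**TC1.** If $u_i<\hat I$ when $S_i$ is visited, then $S_i$ and the rings inside it are closed. Every ring closed in this way has largest norm below $\hat I$.

**TC3.** After a step on $S_i$, this ring is closed if

$$\frac{w_i^2}{z^2}\ \ge\ 2-\frac{2\hat I}{c\,u_i}. \tag{1}$$

In [1], condition (1) is written $w_i\ge g(\hat I/(cu_i);p_0)$, where $g(x;p_0)=z\sqrt{2-2x}$. The squared form also makes sense when the radicand is negative. The condition TC2 is treated there as a special case of TC3.

The steps are arranged in rounds, and the last round places no cap on the windows. Since $|\hat I|\le u_1$, the right side of (1) is bounded, so every ring is closed after finitely many steps. Then $\hat o$ is returned. The order of the steps plays no role below.

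## 3. Performance Analysis

### 3.1 The Main Theorem

**Theorem 1** (Lu and Kudo [1]). *Let $0<c\le1$, $0<\delta<1$ and $m>2\log(1/\delta)$. For every fixed $D$ and $q$ with $I^*\ge0$, AdaLSH returns a $c$-AMIP object with probability at least $1-\delta$.*

**Proof.** Let $S_i$ be the ring containing $o^*$. Put $s=\|\tilde o^*-\tilde q\|$ and

$$J=\{\,j:\ |\langle a_j,\tilde o^*-\tilde q\rangle|>zs\,\}.$$

Suppose that the answer is wrong. Then $\hat I<cI^*\le I^*\le u_i$ throughout the run. So $o^*$ is never evaluated, and $S_i$ is closed by TC3 rather than TC1. At that moment, since $\hat I/c<I^*$, $I^*\ge0$ and $u_i\ge\|o^*\|$,

$$\frac{w_i^2}{z^2}\ \ge\ 2-\frac{2\hat I}{c\,u_i}\ \ge\ 2-\frac{2I^*}{\|o^*\|}\ =\ s^2. \tag{2}$$

Thus $o^*$ does not pass at a window $w_i\ge zs$, and therefore $|J|>m/2$.

It remains to bound $P(|J|>m/2)$. We may assume $s>0$, as otherwise $J$ is empty. Since $\langle a_j,\tilde o^*-\tilde q\rangle\sim N(0,s^2)$, the indices belong to $J$ independently, each with probability $1-p_0<p_0$. Hence $J$ equals a given set of size $t>m/2$ with probability $(1-p_0)^tp_0^{m-t}\le(p_0(1-p_0))^{m/2}$. There are at most $2^m$ such sets, so

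$$P(|J|>m/2)\ \le\ \bigl(4p_0(1-p_0)\bigr)^{m/2}=\Bigl(1-\frac2m\log\frac1\delta\Bigr)^{m/2}\le\ \delta, \tag{3}$$

by $1-x\le e^{-x}$. ∎

This completes the proof of the main theorem. The rest of the paper treats extensions and compares the proofs.

### 3.2 Negative Inner Products and $k$ Answers

Lu and Kudo describe two changes to the algorithm. First, while $\hat I<0$, the quotient $\hat I/(cu_i)$ in (1) is replaced by $\hat I/\ell_i$. Second, to return $k\le|D|$ objects, the algorithm keeps the $k$ best evaluated objects $\hat o_1,\dots,\hat o_k$, in decreasing order of value, and uses $\hat I=I(\hat o_k)$. We start it by evaluating any $k$ objects, so that $\hat I$ is defined.

We call this *modified AdaLSH*. It halts for the same reason as before. In this subsection $c,\delta,m$ are as in Theorem 1, and the inner products may have any sign.

**Theorem 2.** *Fix $o\in D$. Say that modified AdaLSH misses $o$ if it never evaluates $o$ and ends with $\hat I<\min\{I(o),cI(o)\}$. This happens with probability at most $\delta$.*

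**Proof.** Suppose that $o\in S_i$ is missed. Then $\hat I<I(o)\le u_i$ throughout, so $S_i$ is not closed by TC1. It is therefore closed by a test $w_i^2/z^2\ge2-2\gamma$, where $\gamma=\hat I/(cu_i)$ if $\hat I\ge0$ and $\gamma=\hat I/\ell_i$ otherwise. From $\ell_i\le\|o\|\le u_i$ we get

$$\gamma\|o\|\le\max\{\hat I/c,\ \hat I\}<I(o).$$

Hence $w_i\ge z\|\tilde o-\tilde q\|$, as in (2). Since $o$ does not pass at $w_i$, the set $J$ defined with $o$ in place of $o^*$ has more than $m/2$ elements. Now (3) applies. ∎

Let $o_1^*,\dots,o_k^*$ be $k$ best objects of $D$, in decreasing order of value. To allow for ties, call a returned object *correct* if its value is at least $I(o_k^*)$. The *recall* is the fraction of returned objects that are correct.

**Corollary 1.** *Modified AdaLSH has the following properties.*

*(a) With probability at least $1-k\delta$, we have $I(\hat o_j)\ge\min\{I(o_j^*),cI(o_j^*)\}$ for all $j\le k$. In particular, for $k=1$, with probability at least $1-\delta$ the answer is a $c$-AMIP object if $I^*\ge0$ and an exact maximizer if $I^*<0$.*

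*(b) For $c=1$, the expected recall is at least $1-\delta$.*

**Proof.** Let $N$ be the number of missed objects among $o_1^*,\dots,o_k^*$. Theorem 2 gives $E[N]\le k\delta$.

(a) With probability at least $1-k\delta$ we have $N=0$. Assume this and fix $j$. If $o_1^*,\dots,o_j^*$ are all evaluated, then $I(\hat o_j)\ge I(o_j^*)$. Otherwise some $o_h^*$ with $h\le j$ is neither evaluated nor missed. Then $I(\hat o_j)\ge\hat I\ge\min\{I(o_h^*),cI(o_h^*)\}$, which suffices because $I(o_h^*)\ge I(o_j^*)$.

(b) If the final $\hat I$ is at least $I(o_k^*)$, all answers are correct. Otherwise each $o_j^*$ is returned if it was evaluated and missed if it was not. In both cases the recall is at least $1-N/k$. ∎

## 4. The Comparison Study

### 4.1 Comparison with the Original Proof

The proof in [1] rests on the development in Sects. 3.2.2 and 3.2.3 of that paper. The collision probability is expressed as a function of distance and window and inserted into Hoeffding's inequality. The result is inverted to obtain a sufficient window $g$, whose monotonicity properties are recorded. The proof then asks whether the final window in the ring of $o^*$ is above or below the sufficient window for $o^*$, and treats the two cases separately.

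The first of these cases needs an additional remark. The tail bound holds for a fixed window, whereas the final window, and hence the case that occurs, depends on the hash vectors. This is easily repaired by passing to a fixed window. Our proof starts from that window, $zs$, and considers only failing runs, so the cases do not arise.

Hoeffding's inequality is also more than the problem requires. Its proof uses an exponential moment bound, Markov's inequality and the optimization of a parameter. Because the collision threshold is exactly $m/2$, the count in (3) replaces all three with no loss in $p_0$. In fact, by complementation, at most $2^{m-1}$ sets have more than $m/2$ elements. The failure probabilities in Theorems 1 and 2 are therefore at most $\delta/2$.

### 4.2 The Reduction to a Majority Is Sharp

Let $B$ be the probability that a binomial variable with parameters $m$ and $1-p_0$ exceeds $m/2$. The first step of our proof bounds the failure probability by $B$. In the worst case this step loses nothing.

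**Proposition 1.** *Fix $c,\delta,m$ as in Theorem 1 and $d\ge2$. The supremum of the failure probability of AdaLSH, over all $D$ and $q$ with $I^*\ge0$ and all choices of rings and step sizes, equals $B$.*

**Proof.** Only the lower bound remains. For $0<\varepsilon<1/2$, take a single ring $\{o^*,o'\}$ with step size $\varepsilon$, where

$$\|o^*\|=1,\quad I(o^*)=\tfrac12,\qquad \|o'\|=1+\varepsilon,\quad I(o')=c\bigl(\tfrac12-\varepsilon\bigr).$$

Then $s=1$, and the search starts from $o'$, which is not a $c$-AMIP object. While $o^*$ is unevaluated, (1) holds as soon as the window reaches

$$T=z\sqrt{2-\frac{1-2\varepsilon}{1+\varepsilon}}.$$

So the algorithm fails whenever $o^*$ does not pass at $T+\varepsilon$. As $\varepsilon\to0$ we have $T+\varepsilon\to z$, and the probability of this event tends to $B$. ∎

Consequently, every proof of Theorem 1 also proves the binomial estimate $B\le\delta$, which is our second step.

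## 5. Conclusion

For a fixed dataset and query, and under the parameter assumption of [1], the guarantee of AdaLSH follows from the window inequality (2) and the count (3). The same two steps give the guarantees of the modified algorithm for negative inner products and for $k$ answers. They hold for any order of visiting the rings, provided that all rings are eventually closed. Like the original theorem, our results concern correctness and do not bound the running time.
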